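# Water-Filling Noise in Private Federated Learning: How Much Can Be Saved?

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning with secure aggregation, the sampling noise in the users' updates can replace part of the noise that differential privacy requires. Zhang, Psounis and Avestimehr proposed that each user supply the rest by water-filling its own gradient covariance. We study how far this can be improved by protocols that add zero-mean noise to Gaussian-sampled updates and are Rényi private, at an order above 2, on every dataset. Our upper and lower bounds are compared in high dimension, with a small per-step privacy budget and a fixed sampling ratio.

If the $N$ users randomize independently and have identically distributed data, local water-filling is optimal. It can be far from optimal if they share randomness hidden from the server. For independently and uniformly oriented covariances with a common, finitely valued spectrum, we find the least noise of any one-round protocol up to a factor $1-1/N$. When a user's sampling noise meets its share of the requirement on average, but not in every direction, the formula is exact for large $N$. The optimum is then positive, and smaller than local water-filling by a factor of order $N$. Finally, for users with strong sampling noise in random subspaces of a hidden subspace, we find the least noise for each fixed number of rounds, under a communication limit that can be nearly quadratic in the dimension.

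## 1 Introduction

Secure aggregation (SA) lets the server in federated learning (FL) see only the sum of the users' updates [2]. That sum is random because users sample their data. Zhang et al. [1] asked when this randomness gives differential privacy (DP). They proved a guarantee for Gaussian sampling with non-singular covariances, and argued that this condition rarely holds. For the remaining cases they introduced water-filling noise addition (WF-NA), in which each user raises the small eigenvalues of its own covariance to a fixed level.

WF-NA does not use the fact that a direction missed by one user may be covered by another. Using this fact is difficult, because nobody knows the aggregate covariance and privacy must survive when all users miss the same direction. We ask:

1. *Can users who randomize independently add less noise than WF-NA?*
2. *What is the least noise with a single aggregation, if the users share secret randomness?*
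3. *How much does each further round save?*

**Contributions.** We consider zero-mean added noise and $(\alpha,\epsilon)$-Rényi DP on every dataset, with $\alpha>2$. Noise is measured so that the ordinary Gaussian mechanism in dimension $K$ costs $K$. The following statements hold up to errors that are negligible compared with $K$ when $\epsilon$ is small, $K$ is large and the sampling ratio is fixed.

- **Independent noise.** WF-NA is optimal for every data distribution under which the users have the same marginal (Theorems 1 and 4).
- **One round.** For independently and uniformly oriented covariances with a common, finitely valued spectrum, the optimum lies between $(1-1/N)F_NK$ and $F_NK$, with $F_N$ given by (4) (Theorems 2 and 4). In the regime of Remark 1, the optimum is exactly $F_NK=\Theta(K/N)$, whereas WF-NA costs $\Theta(K)$.
- **Several rounds.** Let each user have sufficiently strong sampling noise in a random $d$-dimensional subspace of a hidden $K^*$-dimensional space, and put $k=K-K^*$. Fix $N$, $r$ and $d/K^*$. With $r$ rounds and $m$ bits per user, where $K\log K\ll m\ll dk$, the optimum is
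$$
\Psi_r=k+\frac{K^*}{\kappa_r},\qquad \kappa_r=1+Nq\sum_{j=0}^{r-1}\big((N-1)q\big)^j,\qquad q=\frac d{K^*-d}\tag{1}
$$
(Theorems 3 and 5).

The lower bounds allow non-Gaussian added noise and arbitrary computation.

## 2 Preliminaries

### 2.1 Federated learning with Gaussian sampling

We study one training step with $N\ge2$ users, and identify each record with its clipped gradient. The dataset $\mathcal D_i$ of user $i$ is any list $g_{i1},\dots,g_{iD}\in\mathbb R^K$ of vectors of norm at most $C$. Under Gaussian sampling [1, 4] with batch parameter $B\le D$, the users compute independent updates
$$
x_i\sim\mathcal N(\bar g_i,\Sigma_i),\qquad \bar g_i=\frac1D\sum_jg_{ij},\qquad \Sigma_i=\frac1{BD}\sum_jg_{ij}g_{ij}^{\top}.
$$
Let $\Sigma=\sum_i\Sigma_i$. Scalar functions act on symmetric matrices through their eigenvalues. We write $P_U$ for the orthogonal projection onto $U$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_a$ for the $L^a$ norm of a random variable. All maps are Borel.

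### 2.2 Differential privacy

Two datasets are neighbors if one is obtained from the other by replacing a record with a *null record*, whose gradient is zero. The Rényi divergence is $\mathrm R_a(P\|Q)=\frac1{a-1}\ln\mathbb E_Q(dP/dQ)^a$. A release is $(\alpha,\epsilon)$-RDP if $\mathrm R_\alpha\le\epsilon$ for its laws on every ordered pair of neighbors [3]. We fix $\alpha>2$ throughout.

The sensitivity of the mean is $\Delta=C/D$, so the Gaussian mechanism needs variance $\alpha\Delta^2/(2\epsilon)$ per coordinate. **We rescale the updates so that this variance is 1**, that is, $\Delta^2=2\epsilon/\alpha$.

The adjacency in [1] allows a record to be replaced arbitrarily. Our lower bounds hold unchanged for that stronger requirement. Our algorithms satisfy it when calibrated to $2\Delta$.

### 2.3 Threat model and protocols

**Users.** The users are honest and do not collude with the server. They have private coins and shared coins, both unknown to the server.

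An *$(r,m)$-protocol* starts with $r-1$ preliminary rounds. In each of them, all users simultaneously send messages of prescribed lengths, which all users see. Each user sends at most $m$ bits in total. In round $r$, user $i$ submits $x_i+\eta_i\in\mathbb R^K$ to SA.

A user's messages and its $\eta_i$ are arbitrary functions of its dataset, its coins and the earlier messages. They do not depend on the realized sampling noise. A one-round protocol without shared coins is called *local*.

**Server.** The server sees only
$$y=\sum_ix_i+\eta,\qquad \eta=\sum_i\eta_i .$$

**Privacy goal.** A protocol is *admissible* if $y$ is $(\alpha,\epsilon)$-RDP and $\mathbb E\eta=0$ on every dataset. Its *cost* on a distribution of datasets is $\mathbb E\|\eta\|^2$. Distributions are used only to measure cost, while privacy is always worst-case.

In the distributions below, **each user's dataset contains a null record**, which amounts to leaving one slot unused.

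## 3 Problem Statement

### 3.1 Motivation

In our units, WF-NA has user $i$ add Gaussian noise with covariance $(I/N-\Sigma_i)_+$. A trusted curator who knew $\Sigma$ could use $(I-\Sigma)_+$ instead.

Suppose that two users have very strong sampling noise in independent random subspaces $U_1,U_2$ of dimension $K/2$. WF-NA costs $K/2$, while the curator adds almost nothing.

Now let the users share $z\sim\mathcal N(0,I)$ and submit $\eta_i=z/2-\frac23P_{U_i}z$. If both miss a direction $v$, then $\langle v,\eta\rangle=\langle v,z\rangle$, so that direction receives the full variance. Elsewhere the contributions partly cancel, and the cost is $K/3$. The problem is to find the limit of such cancellation.

### 3.2 What privacy forces

**Lemma 1 (Variance floor).** *Consider an admissible protocol, a dataset with a null record, and a unit vector $v$. Let $L(y)$ be the likelihood ratio of the release when that record is replaced by $Cv$. Then, on the original dataset,*
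$$
\mathbb E[(L-1)\langle v,y\rangle]=\Delta,\qquad \|L-1\|_2^2\le e^{\alpha\epsilon}\Delta^2,\qquad \|L-1\|_\alpha\le2e^{\epsilon}.\tag{2}
$$
*Consequently,*
$$
v^\top\Sigma v+\mathbb E\langle v,\eta\rangle^2\ge e^{-\alpha\epsilon}.\tag{3}
$$

*Proof.* The identity holds because $\eta$ has mean zero on both datasets. Privacy bounds both $\mathbb EL^\alpha$ and $\mathbb EL^{1-\alpha}$ by $e^{(\alpha-1)\epsilon}$, which gives the third claim.

Put $\theta=(\alpha+1)/(2\alpha-1)$ and $g(x)=\theta x^\alpha+(1-\theta)x^{1-\alpha}$. The weighted AM–GM inequality gives
$$g''(x)=\alpha(\alpha-1)\big(\theta x^{\alpha-2}+(1-\theta)x^{-\alpha-1}\big)\ge\alpha(\alpha-1).$$
Expanding at 1 and using $\mathbb EL=1$,
$$\|L-1\|_2^2\le\frac{2(e^{(\alpha-1)\epsilon}-1)}{\alpha(\alpha-1)}\le\frac{2\epsilon}\alpha e^{\alpha\epsilon}.$$
Finally, Cauchy–Schwarz in the identity gives $\operatorname{Var}\langle v,y\rangle\ge e^{-\alpha\epsilon}$, which is (3). ∎

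Applied only to the observed dataset, (3) gives no more than the curator's cost. Stronger bounds must use the users' limited knowledge of each other's data.

## 4 Theoretical Results

### 4.1 Independent noise

**Theorem 1.** *Suppose that $\mathcal D_1,\dots,\mathcal D_N$ have the same marginal law. Every admissible local protocol has cost at least $\mathbb E\operatorname{tr}(e^{-\alpha\epsilon}I-N\Sigma_1)_+$.*

*Proof.* Let $\Gamma_i(\mathcal D_i)$ be the covariance of $\eta_i$ given the data. The shares are conditionally independent and their sum has mean zero. The cost is therefore
$$\sum_i\mathbb E\operatorname{tr}\Gamma_i(\mathcal D_i)=\mathbb E\operatorname{tr}\sum_i\Gamma_i(\mathcal D_1).$$
Apply (3) to $(\mathcal D_1,\dots,\mathcal D_1)$. Along a unit eigenvector of $N\Sigma_1$ with eigenvalue $\lambda$, the quadratic form of $\sum_i\Gamma_i(\mathcal D_1)$ is at least $(e^{-\alpha\epsilon}-\lambda)_+$. Sum over an eigenbasis. ∎

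WF-NA costs $\mathbb E\operatorname{tr}(I-N\Sigma_1)_+$, which is within $\alpha\epsilon K$ of this bound.

### 4.2 Shared randomness in one round

**Assumption 1 (Random orientations).** Fix distinct $\lambda_1,\dots,\lambda_J\ge0$ and a probability vector $p$ with positive entries. The users independently draw uniformly random orthogonal decompositions $E_i=(E_{i1},\dots,E_{iJ})$ of $\mathbb R^K$, with $\dim E_{il}=p_lK$ and projections $P_{il}$. The dataset $\mathcal D_i$ is a function of $E_i$ and independent coins, and
$$N\Sigma_i=\sum_l\lambda_lP_{il}.$$

Such datasets exist with $D=O(K/\epsilon)$: use repeated multiples of an eigenbasis and pad with null records.

For a probability vector $w$ on $\{1,\dots,J\}$, let $\mathsf E_w$ and $\mathsf{Var}_w$ denote the mean and variance over the index $l$. For vectors, variance means mean squared distance from the mean. Define
$$
A_w=1+N\sum_l\frac{(w_l-p_l)^2}{p_l},\qquad M_w=\max_l\frac{w_l}{p_l},\qquad
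F_N=\max_w\frac{(1-\mathsf E_w\lambda)_+}{\max\{A_w,M_w\}}.\tag{4}
$$
Define $F_N^-$ in the same way, with $\frac N{N-1}M_w$ in place of $M_w$. Then $(1-1/N)F_N\le F_N^-\le F_N$.

The next lemma will show that only noise linear in a user's spectral projections can add up coherently across users.

**Lemma 2.** *Let $E=(E_1,\dots,E_J)$ be a uniformly random orthogonal decomposition with projections $P_l$ and prescribed dimensions, all at least $\ell_0\ge3$. Given $E$, draw independent uniform unit vectors $u_l\in E_l$. If a vector $\zeta=\zeta(E)$ satisfies $\mathbb EP_l\zeta=0$ for all $l$, then for each $l$,*
$$\big\|\mathbb E[\langle u_l,\zeta\rangle\mid u_1,\dots,u_J]\big\|_2^2\le(J+5)\,\ell_0^{-2}\,\|\zeta\|_2^2 .$$

*Proof.* First let $U$ be a uniform $\ell$-dimensional subspace of $\mathbb R^n$. Let $u,u'$ be independent uniform unit vectors in $U$, and put $t=\langle u,u'\rangle$. Let $Z_j$ be the Gegenbauer polynomial of degree $j$ for $S^{n-1}$, normalized by $Z_j(1)=1$.

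By the Funk–Hecke formula, the quadratic forms
$$\|\mathbb E[h(u)\mid U]\|_2^2=\mathbb E\,h(u)h(u'),\qquad \|\mathbb E[h(u)u\mid U]\|_2^2=\mathbb E\,t\,h(u)h(u')$$
are diagonal in spherical harmonics. Their eigenvalues in degree $j$ are $\mu_j=\mathbb EZ_j(t)$ and $\mathbb E\,tZ_j(t)$, respectively.

For odd $j$ we have $\mu_j=0$. For even degrees,
$$Z_{2j}(t)={}_2F_1\big(-j,j+\tfrac{n-2}2;\tfrac{n-1}2;1-t^2\big),\qquad 1-t^2\sim\mathrm{Beta}\big(\tfrac{\ell-1}2,\tfrac12\big).$$
Termwise integration and the Pfaff–Saalschütz identity give
$$
\mu_{2j}={}_3F_2\big(-j,j+\tfrac{n-2}2,\tfrac{\ell-1}2;\tfrac{n-1}2,\tfrac\ell2;1\big)=\prod_{a=0}^{j-1}\frac{(1+2a)(n-\ell+2a)}{(\ell+2a)(n-1+2a)} .
$$
This sequence is nonincreasing, with $\mu_2\le1/\ell$ and $\mu_4\le3/\ell^2$. The recurrence
$$(2j+n-2)\,tZ_j=(j+n-2)Z_{j+1}+jZ_{j-1}$$
then gives $\mathbb E\,tZ_j\le\mu_4+3\mu_2/n\le6/\ell^2$ for every $j\ne1$. Hence:

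- (a) if $h$ has mean zero, then $\|\mathbb E[h(u)\mid U]\|_2^2\le\|h\|_2^2/\ell$;
- (b) if $h$ is orthogonal to linear functions, then $\|\mathbb E[h(u)u\mid U]\|_2^2\le6\|h\|_2^2/\ell^2$.

By relabeling, take $l=1$. Put $g=\langle u_1,\zeta\rangle$, so that $\|g\|_2^2\le\|\zeta\|_2^2/\ell_0$.

The function $h_1=\mathbb E[g\mid u_1]$ is orthogonal to linear functions, since $\mathbb E\,gu_1=\mathbb EP_1\zeta/\dim E_1=0$. Also $\|h_1\|_2^2=\mathbb E\langle\mathbb E[h_1u_1\mid E_1],\zeta\rangle$. By (b) and Cauchy–Schwarz, $\|h_1\|_2^2\le6\|\zeta\|_2^2/\ell_0^2$.

For $j\ge2$, put $h_j=\mathbb E[g\mid u_{\le j}]-\mathbb E[g\mid u_{<j}]$, and condition on $u_{<j}$. Then $E_j$ is uniform in the orthogonal complement of these vectors, $h_j$ is a centered function of $u_j$, and $g$ is a function of $E$. Thus $\mathbb Eh_j^2=\mathbb E\big[g\,\mathbb E[h_j\mid E_j]\big]$. Applying (a) and removing the conditioning gives $\|h_j\|_2^2\le\|g\|_2^2/\ell_0$. The increments $h_1,\dots,h_J$ are orthogonal, so their squared norms add. ∎

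**Theorem 2 (One-round lower bound).** *Under Assumption 1, every admissible one-round protocol has cost at least*
$$K\big(F_N^--\alpha\epsilon-O(K^{-1/2})\big),$$
*where the implied constant depends only on $N$ and $p$.*

*Proof.* **Decomposing the cost.** Assume that the cost is finite, and fix all coins. Then $\eta_i$ is a function of $E_i$. For almost every value of the coins it is square integrable, because the $\eta_i$ are independent and their sum is square integrable. Put
$$b_{il}=\frac{\mathbb EP_{il}\eta_i}{p_l},\qquad \zeta_i=\eta_i-\sum_lP_{il}b_{il},\qquad b_l=\sum_ib_{il},\qquad e_{il}=b_{il}-\frac{b_l}N .$$
Then $\mathbb EP_{il}\zeta_i=0$ and $\mathbb E\eta_i=\sum_lp_lb_{il}$. By independence, the cost for these coins is
$$
c=\|\mathsf E_pb\|^2+\frac1N\mathsf{Var}_p(b)+\sum_i\mathsf{Var}_p(e_i)+\sum_i\|\zeta_i\|_2^2.\tag{5}
$$

**Aligning the users.** Fix $w$. Choose unit vectors $s_1,\dots,s_N\in\mathbb R^N$ with pairwise inner products $-1/(N-1)$. Let $f_l$ be column $l$ of the projection $I-\sqrt w\sqrt w^{\top}$. In $\mathbb R\oplus(\mathbb R^N\otimes\mathbb R^J)$, define
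$$v=(1,0),\qquad u_{il}=(\sqrt{w_l},\ s_i\otimes f_l).$$
For each $i$, the vectors $u_{il}$ are orthonormal and $v=\sum_l\sqrt{w_l}\,u_{il}$.

We may assume $K>NJ$. Map this configuration into $\mathbb R^K$ by a uniformly random linear isometry $O$. Given $O$, draw the $E_i$ independently and uniformly subject to $u_{il}\in E_{il}$.

By rotation invariance, each $E_i$ keeps its original marginal law. Moreover, $(E_i,u_{i1},\dots,u_{iJ})$ has the law in Lemma 2. On these aligned datasets, $v^\top\Sigma v=\mathsf E_w\lambda$.

**Bounding the noise along $v$.** Write $\langle v,\eta\rangle=X+\sum_iY_i$, where
$$X=\sum_{i,l}\sqrt{w_l}\langle u_{il},b_{il}\rangle,\qquad Y_i=\langle v,\zeta_i\rangle .$$
For fixed vectors, $\mathbb E\langle Ou,b\rangle\langle Ou',b'\rangle=\langle u,u'\rangle\langle b,b'\rangle/K$. Since $\langle s_i,s_{i'}\rangle=\frac N{N-1}(\mathbf 1_{i=i'}-\frac1N)$, it follows that
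$$K\,\mathbb EX^2=\|\mathsf E_wb\|^2+\frac N{N-1}\sum_i\mathsf{Var}_w(e_i).$$
Cauchy–Schwarz, applied to $\mathsf E_wb=\mathsf E_pb+\sum_l(w_l-p_l)(b_l-\mathsf E_pb)$, gives
$$\|\mathsf E_wb\|^2\le A_w\Big(\|\mathsf E_pb\|^2+\frac1N\mathsf{Var}_p(b)\Big).$$
We also have $\mathsf{Var}_w(e_i)\le M_w\mathsf{Var}_p(e_i)$ and
$$K\,\mathbb EY_i^2=\sum_l\frac{w_l}{p_l}\|P_{il}\zeta_i\|_2^2\le M_w\|\zeta_i\|_2^2 .$$

Given $O$, the variable $X$ is constant and the $Y_i$ are independent. By Lemma 2, $\|\sum_i\mathbb E[Y_i\mid O]\|_2=O(\sqrt c/K)$. Comparing with (5),
$$
\mathbb E\langle v,\eta\rangle^2\le\Big\|X+\sum_i\mathbb E[Y_i\mid O]\Big\|_2^2+\sum_i\mathbb EY_i^2
\le\Big(\max\Big\{A_w,\frac{NM_w}{N-1}\Big\}+O(K^{-1/2})\Big)\frac cK .
$$
Now average over the coins. By (3), the left side becomes at least $1-\alpha\epsilon-\mathsf E_w\lambda$. Optimizing over $w$ proves the theorem. ∎

**Remark 1: The many-user regime.** Suppose that $\min_l\lambda_l<1<\bar\lambda$, where $\bar\lambda=\mathsf E_p\lambda$. By Cauchy–Schwarz, any $w$ with $\mathsf E_w\lambda<1$ has
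$$A_w\ge N(\bar\lambda-1)^2/\mathsf{Var}_p(\lambda),$$
whereas $M_w\le1/\min_lp_l$. For all large $N$, therefore,
$$F_N^-=F_N=\max_w\frac{1-\mathsf E_w\lambda}{A_w}=\Theta(1/N).$$

WF-NA costs $K\,\mathsf E_p(1-\lambda)_+$, which does not decrease with $N$. The curator's cost is $O(K/N^2)$. Indeed, $(1-x)_+=O((x-\bar\lambda)^4)$ for $x\ge0$, and only $O(N^2)$ terms survive in the expansion of $\mathbb E\operatorname{tr}(\Sigma-\bar\lambda I)^4$.

### 4.3 Several rounds

We now vary the common-subspace assumption of [1], so that each user covers only part of the subspace.

**Assumption 2 (Hidden subspace).** Let $1\le d<K^*<K$. Draw a uniform $K^*$-dimensional subspace $W\subset\mathbb R^K$, and put $V=W^\perp$ and $k=\dim V$. Given $W$, draw independent uniform $d$-dimensional subspaces $U_i\subset W$. The dataset $\mathcal D_i$ is a function of $U_i$ and independent coins, and its gradients lie in $U_i$.

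Privacy forces noise into $V$. We will show that few rounds cannot concentrate the noise there.

The geometric input is the Busemann–Straus–Grinberg inequality, in the form obtained by applying [9, Theorem 1.2] to an indicator function. For a bounded Borel set $Q\subset\mathbb R^n$ and a uniform $\ell$-dimensional subspace $E$, with $1\le\ell<n$,
$$
\mathbb E\,\mathrm{vol}_\ell(Q\cap E)^n\le\frac{\omega_\ell^n}{\omega_n^\ell}\,\mathrm{vol}_n(Q)^\ell,\tag{6}
$$
where $\omega_j$ is the volume of the unit ball of $\mathbb R^j$.

Put $n=K^*+1$. Let $\nu$ be the uniform law on $d$-dimensional subspaces of $\mathbb R^n$. Let $\nu_v$ be the uniform law on those orthogonal to $v$.

**Lemma 3.** *If $\nu(\mathcal A)>0$ and $v$ is uniform on $S^{n-1}$, then*
$$\mathbb E\big(\nu_v(\mathcal A)/\nu(\mathcal A)\big)^{n/d}\le\nu(\mathcal A)^{-1/d}.$$

*Proof.* Let $\ell=n-d$. For a bounded function $h\ge0$ on the sphere, let $\mathcal Rh(U)$ be its average over the unit sphere of $U^\perp$.

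Apply (6) to $Q=\{tv:v\in S^{n-1},\ 0\le t\le h(v)^{1/\ell}\}$. Its sections have volume $\omega_\ell\mathcal Rh$, and its volume is $\omega_n\mathbb Eh^{n/\ell}$. Hence $\|\mathcal Rh\|_n\le\|h\|_{n/\ell}$. By Hölder's inequality,
$$\mathbb E[\nu_v(\mathcal A)h(v)]=\int_{\mathcal A}\mathcal Rh\,d\nu\le\nu(\mathcal A)^{1-1/n}\|h\|_{n/\ell}.$$
The exponents $n/\ell$ and $n/d$ are conjugate, so $\|\nu_v(\mathcal A)\|_{n/d}\le\nu(\mathcal A)^{1-1/n}$. ∎

In the next two lemmas, a *conversation* consists of $r$ simultaneous broadcast rounds, with prescribed message lengths and at most $m$ bits per user in total. Its transcript is $\Pi$.

**Lemma 4.** *Consider a deterministic conversation on inputs $U_1,\dots,U_N\subset\mathbb R^n$, and let $v$ be uniform on $S^{n-1}$. Under $\mathbb P$, the inputs are i.i.d. from $\nu_v$ given $v$. Under $\mathbb P_0$, they are i.i.d. from $\nu$ and independent of $v$. Every event $\mathcal E$ determined by $(v,\Pi)$ satisfies*
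$$\mathbb P(\mathcal E)\le2^{m/d}\,\mathbb P_0(\mathcal E)^{1/\kappa_r}.$$

*Proof.* Let $\mathcal A_{it}$ be the set of inputs on which user $i$ would send its first $t$ messages in $\Pi$, given the preceding rounds of $\Pi$. Put
$$L_{it}=\nu_v(\mathcal A_{it})/\nu(\mathcal A_{it}),\qquad L_{i0}=1.$$
Transcripts with a zero denominator have probability zero under both laws, and we discard them.

Let $\Pi^{it}$ consist of the first $t-1$ rounds together with user $i$'s message in round $t$. The inputs that produce a given $\Pi^{it}$ form a product set. So the likelihood ratio of $(v,\Pi^{it})$ is $L_{it}\prod_{j\ne i}L_{j,t-1}$. Likewise, that of $(v,\Pi)$ is $\prod_iL_{ir}$.

Next,
$$\mathbb E_0\frac1{\nu(\mathcal A_{it})}\le\mathbb E_0\frac1{\nu(\mathcal A_{ir})}\le\sum_\Pi\prod_{j\ne i}\nu(\mathcal A_{jr})\le2^m .$$
For the last step, fix all of user $i$'s messages and run the other users against that script. The probabilities of their replies sum to 1. Lemma 3 and Jensen's inequality now give $\mathbb E_0L_{it}^{n/d}\le2^{m/d}$.

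Assume $\mathbb P(\mathcal E)>0$, and set
$$\mathbb Q=\mathbb P(\cdot\mid\mathcal E),\qquad I_0=-\ln\mathbb P(\mathcal E),\qquad I_1=I_0+\frac{m\ln2}d,\qquad a_{it}=\mathbb E_{\mathbb Q}\ln L_{it}.$$
The $a_{it}$ are finite, because each $L_{it}$ is bounded and $\mathbb E_{\mathbb P}L_{it}^{-1}<\infty$.

By data processing, the KL divergence of $\mathbb Q$ from $\mathbb P$ on $(v,\Pi^{it})$ is at most $I_0$. Its divergence from $\mathbb P_0$ is therefore at most $I_0+a_{it}+\sum_{j\ne i}a_{j,t-1}$. The Donsker–Varadhan inequality, applied to $(n/d)\ln L_{it}$, yields
$$\frac nd\,a_{it}\le I_1+a_{it}+\sum_{j\ne i}a_{j,t-1}.$$
Since $d/(n-d)\le q$, induction gives $a_{it}\le I_1q\sum_{j=0}^{t-1}((N-1)q)^j$. Finally, on $(v,\Pi)$,
$$-\ln\mathbb P_0(\mathcal E)\le\mathrm{KL}(\mathbb Q\|\mathbb P_0)=I_0+\sum_ia_{ir}\le\kappa_rI_1 .$$
Rearranging proves the claim. ∎

**Lemma 5.** *Under Assumption 2 with $k\ge2$, let $u\in\mathbb R^K$ be determined by the transcript and coins of a conversation. For $0<\gamma<1$,*
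$$\Pr\Big[\|P_Vu\|^2>(1+\gamma)\frac k{\Psi_r}\|u\|^2\Big]\le2k\,2^{m/d}e^{-\gamma^3k/24}.$$

*Proof.* Fix the coins and call the event $\mathcal B$. Put $\rho_0=\kappa_rk/K^*$, so that $k/\Psi_r=\rho_0/(1+\rho_0)$. If $\rho_0\ge1/\gamma$, then $\mathcal B$ is empty. Otherwise set
$$\rho=(1+\gamma)\rho_0,\qquad s=\frac\gamma{2(1+\rho)}.$$
Then $1+\rho\le3/\gamma$, and $\mathcal B$ implies $\|P_Vu\|^2>\rho\|P_Wu\|^2$.

For a uniform unit vector in $\mathbb R^j$, with $j\ge2$, and $x\in[0,1]$,
$$
\frac{x^{(j-1)/2}}{2j}\le\Pr[1-v_1^2\le x]\le x^{(j-1)/2}.\tag{7}
$$
Indeed, with $a=(j-1)/2$, the probability equals $x^a\,\mathrm B(a,\frac12)^{-1}\int_0^1t^{a-1}(1-xt)^{-1/2}dt$. The integral lies between $1/a$ and $\mathrm B(a,\frac12)\le\pi$.

Draw a uniform unit vector $v\in V$, and let
$$\mathcal E=\{\langle v,u\rangle^2>s\rho\|P_Wu\|^2\}.$$
The lower bound in (7) gives $\Pr(\mathcal E)\ge\Pr(\mathcal B)(1-s)^{k/2}/(2k)$.

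Now condition on $H=W\oplus\mathbb Rv$. Inside $H$, the vector $v$ and the inputs have the law $\mathbb P$ of Lemma 4. Since $\|P_Wu\|^2=\|P_Hu\|^2-\langle v,u\rangle^2$, the event $\mathcal E$ is determined by $(v,\Pi)$. Under $\mathbb P_0$, the vector $v$ is independent of $u$, so (7) gives $\mathbb P_0(\mathcal E)\le(1+s\rho)^{-K^*/2}$.

Using Lemma 4 and $K^*/\kappa_r=(1+\gamma)k/\rho$, we obtain
$$\Pr(\mathcal B)\le2k\,2^{m/d}\exp\Big(\frac k2\Big[-\ln(1-s)-\frac{1+\gamma}\rho\ln(1+s\rho)\Big]\Big).$$
We have $-\ln(1-s)\le s+s^2$ and $\ln(1+x)\ge x-x^2/2$. The bracket is thus at most
$$-\gamma s+(1+\rho)s^2=-\frac{\gamma^2}{4(1+\rho)}\le-\frac{\gamma^3}{12}.\qquad∎$$

**Theorem 3 (Multi-round lower bound).** *For $\alpha>2$, $\epsilon>0$ and $0<\gamma<1$, there is $c=c(\alpha,\epsilon,\gamma)>0$ with the following property. Under Assumption 2, if*
$$m+K\ln(NK)\le c\,dk,$$
*then every admissible $(r,m)$-protocol has cost at least $(1-\gamma)e^{-\alpha\epsilon}\Psi_r$.*

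*Proof.* Let $\mathcal C$ be the cost. Since $\Psi_r\le K$, we may assume $\mathcal C\le K$. The hypothesis implies $\ln(NK)\le ck$, so $k$ and $K$ are large when $c$ is small. Put $a=2/(\frac12-\frac1\alpha)$.

We first turn the real-valued last round into a finite one. Each user rounds $NK\eta_i$ to the nearest integer vector. It broadcasts the result modulo a power of two in $(4NK^{a+1},8NK^{a+1}]$. Let $u$ be the centered representative of the modular sum, divided by $NK$.

This is a conversation with $m+O_\alpha(K\ln(NK))$ bits per user. Whenever $\|\eta\|\le K^a$, the sum is recovered without wrap-around and $\|u-\eta\|\le K^{-1/2}$.

Let $\mathcal F$ be the union of $\{\|\eta\|>K^a\}$ and the event in Lemma 5. That lemma and Markov's inequality give $\Pr(\mathcal F)\le2K^{-a}$ when $c$ is small enough. Outside $\mathcal F$,
$$
\|P_V\eta\|\le\sqrt{(1+\gamma)k/\Psi_r}\,\|\eta\|+3K^{-1/2}.\tag{8}
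$$

Draw a uniform unit vector $v\in V$. All gradients are orthogonal to $v$, so $\langle v,y\rangle=\langle v,\eta\rangle$. Average (2) over $v$ and the data. Use Cauchy–Schwarz outside $\mathcal F$ and Hölder's inequality on $\mathcal F$:
$$
\Delta\le e^{\alpha\epsilon/2}\Delta\Big(\frac{\mathbb E\|P_V\eta\|^2\mathbf 1_{\mathcal F^c}}k\Big)^{1/2}+2e^\epsilon\Pr(\mathcal F)^{1/2-1/\alpha}\sqrt{\mathcal C}.
$$
The last term is at most $4e^\epsilon K^{-3/2}$. By (8),
$$e^{-\alpha\epsilon/2}\le\sqrt{(1+\gamma)\mathcal C/\Psi_r}+O_{\alpha,\epsilon}(K^{-1/2}).$$
For large $K$ this gives $(1+\gamma)\mathcal C\ge(1-\gamma^2)e^{-\alpha\epsilon}\Psi_r$. ∎

## 5 Shared-Noise Water-Filling Algorithms

In this section, $\alpha$, the ratio $D/B$ and a slack $0<\gamma<1$ are fixed. In each algorithm, user 1 also adds independent noise $\mathcal N(0,\gamma I)$, at cost $\gamma K$.

### 5.1 A sufficient condition for privacy

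**Lemma 6.** *Suppose that on every dataset the release is $\mathcal N(\sum_i\bar g_i,T)$, with $T\succeq(1+\gamma)I$. Suppose also that $\|T-T'\|_F\le\Lambda\|\Sigma_i-\Sigma_i'\|_F$ for neighbors differing at user $i$. There is $\epsilon_0(\alpha,\gamma,\Lambda,D/B)>0$ such that, for $\epsilon\le\epsilon_0$ and $1<a\le2\alpha$, neighboring releases satisfy*
$$\mathrm R_a\le\frac a\alpha\cdot\frac\epsilon{1+\gamma/2}.$$

*Proof.* We have $\|\Sigma_i-\Sigma_i'\|_F\le C^2/(BD)=\Delta^2D/B$. Hence $\|T-T'\|_F\le\delta:=\Lambda\epsilon D/B$. For $0\le s\le a$, put $T_s=T+s(T'-T)$. For small $\epsilon$,
$$T_s\succeq(1+\gamma-2\alpha\delta)I\succeq I.$$

Let $g(s)=-\ln\det T_s$, and let $b$ be the difference of the means. The Gaussian formula [10] reads
$$\mathrm R_a=\frac a2b^\top T_a^{-1}b+\frac{g(a)-(1-a)g(0)-ag(1)}{2(a-1)}.$$
The second numerator is the error of linear interpolation at the nodes 0 and 1. It equals $\frac12a(a-1)g''(s)$ for some $s\in[0,a]$. Moreover,
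$$g''(s)=\|T_s^{-1/2}(T'-T)T_s^{-1/2}\|_F^2\le\delta^2.$$
Therefore
$$\mathrm R_a\le\frac{a\epsilon}{\alpha(1+\gamma-2\alpha\delta)}+\frac{a\delta^2}4 .$$
Since $\delta=O(\epsilon)$, the claim follows. ∎

We also use the standard inequality for symmetric matrices
$$
\|h(X)-h(X')\|_F\le\operatorname{Lip}(h)\|X-X'\|_F.\tag{9}
$$
To verify it, take eigenpairs $(\xi_j,u_j)$ of $X$ and $(\xi'_l,u'_l)$ of $X'$. The squared left side equals $\sum_{j,l}(h(\xi_j)-h(\xi_l'))^2\langle u_j,u_l'\rangle^2$.

The analysis of WF-NA in [1] compares matrices in the semidefinite order. We use (9) because $x\mapsto\max(x,1)$ is not operator monotone.

### 5.2 Algorithm design: one round

Choose $s\ge0$ and a bounded Lipschitz function $\phi$, and put
$$\psi(x)=(1+s^2-2s\phi(x)-x)_+ .$$
With a shared standard Gaussian vector $z$ and a private one $z_i$, user $i$ adds
$$
\eta_i=\frac1N\phi(N\Sigma_i)z+\frac1{\sqrt N}\psi(N\Sigma_i)^{1/2}z_i.\tag{10}
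$$
The choice $s=0$, $\phi=0$ is WF-NA.

**Theorem 4.** *For each $(s,\phi)$ and all sufficiently small $\epsilon$, independently of $K$, protocol (10) with the slack noise is admissible. Under Assumption 1, some $(s,\phi)$ depending only on $N,p,\lambda$ gives cost $K(F_N+\gamma)$.*

*Proof.* Let $\Phi=N^{-1}\sum_i\phi(N\Sigma_i)$. The release has covariance
$$T=\Sigma+\Phi^2+\frac1N\sum_i\psi(N\Sigma_i)+\gamma I .$$
Since $\Phi^2\succeq2s\Phi-s^2I$ and $x+2s\phi(x)-s^2+\psi(x)\ge1$, we have $T\succeq(1+\gamma)I$ on every dataset. By (9), Lemma 6 applies with
$$\Lambda=1+2\sup|\phi|\operatorname{Lip}(\phi)+\operatorname{Lip}(\psi).$$

Under Assumption 1, independence shows that the cost divided by $K$ is
$$
(\mathsf E_p\phi(\lambda))^2+\frac1N\mathsf{Var}_p\,\phi(\lambda)+\mathsf E_p\psi(\lambda)+\gamma.\tag{11}
$$
If all $\lambda_l\ge1$, take $s=0$ and $\phi=0$. Otherwise, for $x\in\mathbb R_{\ge0}^J$, write $|x|=\sum_lx_l$ and define
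$$g(x)=(1-N)|x|+\frac N{|x|}\sum_l\frac{x_l^2}{p_l},\qquad g(0)=0.$$
This function is convex, and $g(tw)=tA_w$ for probability vectors $w$. Therefore
$$F_N=\max\Big\{\sum_lx_l(1-\lambda_l):\ 0\le x\le p,\ g(x)\le1\Big\}.$$

Let $x^*=tw\ne0$ be a maximizer, and put $h_l=1+N(w_l/p_l-1)$. Then $\partial_lg(x^*)=2h_l-A_w$.

Slater's condition holds, so there is a multiplier $\beta\ge0$ with $\beta g(x^*)=\beta$ such that $x^*$ maximizes $\sum_lx_l(1-\lambda_l-\beta\partial_lg(x^*))$ over $0\le x\le p$. By homogeneity, $\langle x^*,\nabla g(x^*)\rangle=g(x^*)$. It follows that
$$F_N=\beta+\sum_lp_l\big(1-\lambda_l-\beta(2h_l-A_w)\big)_+ .$$

Take $s=\sqrt{\beta A_w}$ and $\phi(\lambda_l)=\sqrt{\beta/A_w}\,h_l$. Interpolate $\phi$ linearly between these points and keep it constant outside them. Since $\mathsf E_ph=1$ and $\mathsf{Var}_p(h)/N=A_w-1$, the first two terms of (11) sum to $\beta$. The third equals $F_N-\beta$. ∎

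### 5.3 Algorithm design: several rounds

**Choose a polynomial.** Fix $N$, $r$ and $q$. Define $a_0=1$, $a_1(x)=Nq-(1+q)x$, and
$$a_{j+1}=(a_1-q+1)a_j-\theta_ja_{j-1},\qquad\theta_1=Nq,\quad\theta_j=(N-1)q\ \ (j\ge2).$$
By induction, $a_j(0)=N(N-1)^{j-1}q^j$ for $j\ge1$. Thus
$$f(x)=\frac1{\kappa_r}\sum_{j=0}^ra_j(x)=\sum_{t=0}^rc_tx^t$$
satisfies $f(0)=1$. Let $\Lambda_f$ be the Lipschitz constant of $f^2$ on $[0,N]$.

**Filter the shared noise.** User $i$ computes $Q_i=\min(\Sigma_i/\Lambda_f,1)$. The users start from a shared vector $u_0=z\sim\mathcal N(0,I)$. In round $t<r$, user $i$ rounds each coordinate of $Q_iu_{t-1}$ toward zero, on the grid $K^{-2}\|z\|\mathbb Z$. The sum of these vectors is $u_t$.

Only the sum is needed, so these rounds can use modular SA. User 1 adds a fresh shared one-time pad, the server broadcasts the padded sum, and the users remove the pad. The server learns nothing from this.

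**Add the noise.** In round $r$, user $i$ uses
$$\eta_i=\frac1N\sum_{t<r}c_tu_t+c_rQ_iu_{r-1}.$$

**Theorem 5.** *Fix $N$, $r$ and $d/K^*$. For every sufficiently small $\epsilon$ and then all sufficiently large $K^*$, this algorithm with the slack noise is an admissible $(r,O(K\log K))$-protocol. Under Assumption 2, if $\Sigma_i\succeq\Lambda_fP_{U_i}$ for all $i$, its cost is at most $\Psi_r+2\gamma K$.*

*Proof.* **Privacy without rounding.** Put $S=\sum_iQ_i$, so that $0\preceq S\preceq NI$ and $\Sigma\succeq\Lambda_fS$. Without rounding, the release is Gaussian with covariance
$$T=\Sigma+f(S)^2+\gamma I\succeq(1+\gamma)I,$$
because $\Lambda_fx+f(x)^2\ge1$ on $[0,N]$. Two applications of (9) show that Lemma 6 holds with $\Lambda=2$.

**Rounding.** Each step satisfies $\|u_t-Su_{t-1}\|\le NK^{-3/2}\|z\|$. The final error $e$ therefore has norm $O(K^{-3/2})\|z\|$, and all transmitted integers have size $O(K^2)$. The filtered noise is odd in $z$, so it has mean zero.

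Condition on $z$ and the sampling noise. The rounded and unrounded releases are then Gaussians with covariance $\gamma I$ and means differing by $e$. For every fixed order $a>1$, data processing bounds their divergence, in either direction, by
$$\frac1{a-1}\ln\mathbb E\exp\Big(\frac{a(a-1)\|e\|^2}{2\gamma}\Big)=o(1),$$
uniformly over datasets.

For conjugate exponents $b,b'>1$, the weak triangle inequality [3] states that
$$\mathrm R_a(P\|Q)\le\frac{a-1/b}{a-1}\mathrm R_{ab}(P\|P_1)+\mathrm R_{b'(a-1/b)}(P_1\|Q).$$
Apply it to two neighboring rounded releases. First insert the unrounded version of the first release, with $b$ large. Then insert the unrounded version of the second, with $b$ close to 1.

Apart from $o(1)$ terms, this leaves the unrounded divergence at an order arbitrarily close to $\alpha$, with a coefficient arbitrarily close to 1. The slack in Lemma 6 makes the total at most $\epsilon$.

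**Cost.** On the stated data, $Q_i=P_{U_i}$ and $f(S)$ is the identity on $V$. On $W$, define
$$Y_i=qI-(1+q)P_{U_i}.$$
Then $\operatorname{tr}Y_i=0$ and $Y_i^2=(q-1)Y_i+qI$.

Call a word $\omega=i_1\cdots i_j$ *reduced* if adjacent letters differ, and put $Y_\omega=Y_{i_1}\cdots Y_{i_j}$. By the quadratic relation, the sums of $Y_\omega$ over reduced words of length $j$ satisfy the recurrence for $a_j$. They therefore equal $a_j(S)$.

Independent uniformly rotated projections of proportional rank are asymptotically free [11]. In particular, $\mathbb E\operatorname{tr}Y_\omega=o(K^*)$ for every nonempty reduced word. Removing common initial letters with the quadratic relation gives, for reduced words,
$$\frac1{K^*}\mathbb E\operatorname{tr}(Y_\omega^\top Y_{\omega'})\longrightarrow\mathbf 1_{\omega=\omega'}\,q^{|\omega|}.$$
The sum of $q^{|\omega|}$ over reduced words of length at most $r$ is $\kappa_r$. Hence
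$$\mathbb E\operatorname{tr}f(S)^2=k+K^*/\kappa_r+o(K^*).$$
The slack noise adds $\gamma K$, and rounding adds $o(K)$. ∎

### 5.4 Comparison of mechanisms

The table gives leading-order costs. The last column assumes strong sampling noise and the communication range stated in Section 1.

| Mechanism | Assumption 1, regime of Remark 1 | Assumption 2 |
|---|---|---|
| Isotropic Gaussian | $K$ | $K$ |
| WF-NA, optimal among local protocols | $K\,\mathsf E_p(1-\lambda)_+$ | $K-d$ |
| Best one-round protocol | $KF_N=\Theta(K/N)$ | $k+K^*/(1+Nq)$ |
| Best $r$-round protocol, $r\ge2$ | not determined here | $k+K^*/\kappa_r$ |
| Trusted curator | $O(K/N^2)$ | $k+(K^*-Nd)_+$ |

In the last column, the excess over the curator decays geometrically in $r$ unless $Nd=K^*$. In that critical case $\kappa_r=1+rN/(N-1)$, so the excess decays only as $1/r$.

## 6 Discussion and Future Work

**Added noise and total noise.** Following the question in [1], we minimize the noise added on top of sampling. By (3), the total variance on a dataset with a null record is at least $e^{-\alpha\epsilon}K$. Full-batch gradient descent with isotropic noise already attains $K$. Our results therefore concern settings in which the sampling noise is already present, and we make no claim about test accuracy.

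**Scope.** The algorithms treat the shared coins as an ideal secret source and protect against the server only. A colluding user would expose $z$. The lower bounds use zero-mean noise and RDP. They do not cover biased mechanisms, or mechanisms that satisfy only $(\epsilon,\delta)$-DP.

**Remaining gaps.** Outside the regime of Remark 1, our one-round bounds can differ by the factor $1-1/N$. Theorem 3 requires the codimension $k$ to grow. The case $k=0$ with $r\ge2$ remains open.

## 7 Related Work

Elkordy et al. [5] bounded the leakage of SA in mutual information. Ngo et al. [6] showed that SA alone gives weak protection against membership inference in high dimension. Hyland and Tople [7] studied the intrinsic randomness of SGD empirically. The closest work is [1], from which we take the setting, WF-NA and the question. It gives a span condition necessary for privacy, but no quantitative lower bound on added noise. We know of no earlier bounds of the kind in Theorems 2 and 3 for this problem.

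Lemma 1 is a Hammersley–Chapman–Robbins argument. Nikolov and Tang [8] used such arguments to prove the optimality of Gaussian noise for unbiased private mean estimation. Noise that cancels across users appears in Sabater et al. [12], where the cancellation does not depend on the data.

The spectral analysis in Lemma 2 follows the use of the spherical Radon transform by Klartag and Regev [13]; see also Wang [14]. Dagan et al. [15] proved a quadratic one-way communication bound for finding an approximate common null vector. Arjevani and Shamir [16] proved round lower bounds for distributed optimization under structural restrictions on the algorithm.

Tracking information about a planted direction round by round is the approach of Simchowitz et al. [17] in the matrix–vector model. Recent bounds in that model appear in [18]. Lemma 4 carries out such a recursion for arbitrary messages by means of (6).

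Applying a polynomial of a distributed matrix to a Gaussian vector was used for rank estimation by Zhang, Wainwright and Jordan [19]. The $a_j$ are a weighted form of the classical non-backtracking polynomials.

## 8 Conclusions

For zero-mean added noise, identically distributed users and a small Rényi privacy budget, WF-NA cannot be improved at leading order by users who randomize independently. Shared secret randomness can lower its cost by a factor of order $N$ without an extra round. In the two random-orientation models studied here, formulas (4) and (1) give the limits of this saving: within a factor $1-1/N$ for one round, and exactly at leading order for several rounds under the stated communication limit.
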